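\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\poly}{\mathrm{poly}}

\title{Tight Approximation Thresholds for Learning\\ in Sequential Assistance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well efficient agents can play \emph{sequential} assistance games, in which a human with a private preference and an uninformed assistant act together for $L$ stages. For one stage, the best ratio to optimal play is known to be $1-1/e$. When transitions are deterministic given the human's information, we prove that the best ratio is exactly the probability that a critical Poisson branching process survives $L$ generations, which is asymptotic to $2/L$. Cheap talk makes the process supercritical. One bit per stage keeps the ratio above $0.796$ at every horizon, and $\log_2L+\log_2\ln(1/\varepsilon)-1+o(1)$ bits in total are necessary and sufficient for ratio $1-\varepsilon$. When transitions are stochastic, and the human has $M_H$ actions and $c$ cheap-talk symbols per stage, the best ratio is exactly $c/(c+M_H^{L-1}-1)$. Both ratios are attained online, with $\tilde O(T^{2/3})$ approximate regret, by decentralized learners that share no code or randomness. The learners run in polynomial time for fixed $L$ and, in the stochastic case, fixed $M_H$. Neither ratio can be improved unless $\mathsf{RP}=\mathsf{NP}$.
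\end{abstract}

\section{Introduction}

Suppose that an assistant helps a person through a task with many steps, and that only the person knows the goal. The assistant's policy is a tree of responses. The person steers down this tree using the same actions with which she performs the task. Early responses may close off goals that she has not yet been able to express, so what she should signal now depends on everything that can be signaled later.

Assistance games \cite{fern,cirl} were introduced to model such interactions. Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab \cite{source} recently gave the first provably efficient learning algorithms for them, in the case where each episode has one human action and one response. They showed that a $1-1/e$ fraction of the optimal reward is attainable and that no larger fraction is. Their method treats the assistant's policies as the bases of a partition matroid, a description that is lost as soon as there is a second stage. They left open the case of longer interactions under a fixed preference.

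In this paper, we \textbf{find the exact approximation threshold of sequential assistance games at every horizon, for both deterministic and stochastic transitions, and attain it with decentralized learning algorithms.}

We also measure how much communication compensates for limited computation. The efficient agents may be given a few symbols of cheap talk, while the benchmark remains the optimal policy pair of the original game. Table~\ref{tab} shows some of the resulting thresholds.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Transitions & Cheap talk & $L=2$ & $L=3$ & Large $L$\\
\midrule
deterministic & none & $0.469$ & $0.374$ & $\sim 2/L$\\
deterministic & one bit per stage & $0.823$ & $0.807$ & $\to0.797$\\
stochastic & none & $1/M_H$ & $1/M_H^2$ & $1/M_H^{L-1}$\\
stochastic & one bit per stage & $2/(M_H+1)$ & $2/(M_H^2+1)$ & $2/(M_H^{L-1}+1)$\\
\bottomrule
\end{tabular}
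\caption{Optimal polynomial-time ratios for $L$ stages. The number $M_H$ of human actions is unrestricted in the first two rows and fixed in the last two.}
\label{tab}
\end{table}

In deterministic games, $1-1/e$ is the first term of the sequence $\rho_L=1-e^{-\rho_{L-1}}$, and $\rho_L$ is the threshold for $L$ stages (Theorem~\ref{thm:det}). About $\log_2L$ bits per episode recover almost all of the loss, however many preferences, states and actions there are (Corollary~\ref{cor:bits}). With one bit per stage we also find the threshold for games of unbounded horizon, using quasi-polynomial time (Theorem~\ref{thm:long}).

A single random transition that the human cannot foresee changes the answer (Theorem~\ref{thm:sto}). Without cheap talk the threshold falls to $M_H^{-(L-1)}$, which is the guarantee of a human who acts uniformly at random until the last stage. In particular, two-stage games with unrestricted action sets admit no constant-factor approximation.

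\section{Related Work}

The closest work is \cite{source}. We take from it the online model, the notion of assistance regret, the decomposition of rewards into level sets, and the pairing of a stable human with an adaptive assistant. Earlier algorithms for sequential assistance games use POMDP planning or deep reinforcement learning \cite{cirl,malik,laidlaw} and have no polynomial-time approximation guarantee. Fern et al.\ \cite{fern} study the complexity of assisting a human whose policy is given. Lazarski and Fisac \cite{lf} solve games in which the goal can be revealed in one step at no cost. Bedaywi et al.\ \cite{coarse} trade communication for computation in games where all communication precedes a single action. They obtain additive approximations with exponentially more bits than an optimal protocol uses.

Our deterministic results have several precursors in approximation algorithms. Top-down rounding on a tree, with success probability inversely proportional to the depth, is due to Garg, Konjevod and Ravi \cite{gkr}. See \cite{cp} for a greedy counterpart and \cite{hkksw,hk} for lower bounds based on branching processes and recursive composition. The map $\alpha\mapsto1-e^{-\alpha}$ is familiar from submodular maximization with approximate oracles \cite{ccpv}. Concavity of one level of Poisson rounding is due to Dughmi, Roughgarden and Yan \cite{dry}. Krishnaswamy and Sviridenko \cite{ks} compose hard coverage instances across levels for facility location. We use the form of Feige's theorem \cite{feige} proved by Ezra, Feldman and Schlesinger \cite{efs}.

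For stochastic games, our linear program is a sequential relative of the non-signaling relaxation for channel coding \cite{bf}, and our reduction uses a biased version of Feige's partition systems. Guarantees inversely proportional to the number of actions are known for static team problems \cite{cl}.

\section{Model and Preliminaries}

A \emph{sequential assistance game} $G$ has a set $\Theta$ of $N$ preferences, a finite set of states, action sets $\cA_H$ and $\cA_A$ of sizes $M_H$ and $M_A$, and a horizon $L$. Only the human sees the preference $\theta$, which is fixed during an episode. Stage $\ell\in[L]$ has three steps.
\begin{enumerate}
\item A state $s_\ell\sim P_\ell(\cdot\mid s_{\ell-1},a_{\ell-1},b_{\ell-1};\theta)$ is shown to both agents. The law of $s_1$ depends only on $\theta$.
\item The human plays $a_\ell\in\cA_H$, which the assistant sees.
\item The assistant plays $b_\ell\in\cA_A$, which the human sees.
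\end{enumerate}
A \emph{history} of depth $\ell$ is a sequence $v=(s_1,a_1,b_1,\dots,s_\ell,a_\ell,b_\ell)$. Its children are written $vsab$, and a history of depth $L$ is a \emph{leaf}. Let $P_\theta(s\mid v)$ be the law of the next state and $P_\theta(v)$ the product of the transition probabilities along $v$. We keep only histories with $P_\theta(v)>0$ for some $\theta$. On reaching a leaf $z$, both agents receive the return $R_\theta(z)=\sum_\ell r_\ell(s_\ell,a_\ell,b_\ell;\theta)$, assumed to lie in $[0,1]$. The tables $P_\ell$ and $r_\ell$ are rational and given explicitly.

The game is \emph{deterministic} if every $P_\theta(\cdot\mid v)$ is a point mass. Since transitions may depend on $\theta$, this allows any uncertainty about the world that the human can resolve in advance. The model of \cite{source} is the case of one stage and one state.

An assistant policy $\pi\in\Pi(G)$ assigns an action to each \emph{decision point} $(v,s,a)$. A human policy assigns an action to each $(\theta,v,s)$. Let $V_\theta(\pi)$ be the expected return under $\theta$ when the human best responds to $\pi$. Backward induction computes this response. For a prior $\mu$, let $\OPT_\mu(G)=\max_\pi\E_{\theta\sim\mu}V_\theta(\pi)$. Randomized policies, even with shared randomness, do no better.

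\paragraph{Cheap talk.}
For positive integers $\bc=(c_1,\dots,c_L)$, the game $G^{\bc}$ lets the human attach a symbol $j\in[c_\ell]$ to her action at stage $\ell$. The assistant sees the symbol, which affects neither transitions nor rewards. Our agents play $G^{\bc}$ and are compared with optimal play in $G$. The ordinary problem is $\bc=(1,\dots,1)$.

Throughout, $n$ is the length of the input plus the number of histories of $G^{\bc}$. For fixed $L$ and $\bc$, it is polynomial in the length of the input.

\subsection{Planning and Learning}

A \emph{planner with ratio $\alpha$} is a randomized algorithm that, given $(G,\mu)$, outputs a policy pair for $G^{\bc}$ with expected return at least $\alpha\,\OPT_\mu(G)$.

In the online problem, nature fixes $\theta_1,\dots,\theta_T$ in advance, with $T\ge2$. The human knows $G$ and sees $\theta_t$ at the start of episode $t$. The assistant knows the tree of histories. It observes only the leaf $z_t$ that is played and, at the end of the episode, the return.

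\begin{definition}[Assistance regret]
The $\alpha$-assistance regret of a pair of learners is
\[
\alpha\max_{\pi\in\Pi(G)}\sum_{t=1}^TV_{\theta_t}(\pi)-\E\sum_{t=1}^TR_{\theta_t}(z_t).
\]
\end{definition}

\begin{definition}[Intractable ratio]
A ratio $\alpha$ is \emph{intractable} for a class of games if each of the following implies $\mathsf{RP}=\mathsf{NP}$:
(i) there is a $\poly(n)$-time planner with ratio $\alpha$;
(ii) there are $\poly(n,T)$-time learners, possibly sharing randomness, with $\alpha$-assistance regret at most $\poly(n)\,T^{1-\kappa}$ for a constant $\kappa>0$.
\end{definition}

\subsection{The Sequence Form}\label{sec:seq}

The assistant's sequence-form polytope \cite{vs} has one coordinate for each history of $G$:
\[
X=\Big\{x\ge0:\ x_\emptyset=1,\quad\sum_bx_{vsab}=x_v\ \text{ for every decision point }(v,s,a)\Big\}.
\]
A policy $\pi\in\Pi(G)$ gives a point $x^\pi\in X$, the indicator of the histories whose assistant actions agree with $\pi$.

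For $x\in X$, define a random policy $\Round(x)\in\Pi(G^{\bc})$ as follows. At each decision point of $G^{\bc}$, erase the talk symbols to get $(v,s,a)$, and choose $b$ with probability $x_{vsab}/x_v$ (arbitrarily if $x_v=0$). All these choices are independent. In particular, different talk symbols lead to independent responses.

\section{Main Results and Techniques}

Let $\phi(u)=1-e^{-u}$, and define
\begin{equation}\label{eq:rho}
\gamma_{L+1}=1,\qquad\gamma_\ell=\phi(c_\ell\gamma_{\ell+1}),\qquad\rho(\bc)=\gamma_1.
\end{equation}
Thus $\rho(\bc)$ is the probability that generation $L$ of a branching process is nonempty, when there is one ancestor and each member of generation $\ell-1$ has $\mathrm{Poisson}(c_\ell)$ children. Write $\rho_L=\rho(1,\dots,1)$, with $\rho_0=1$.

\begin{theorem}[Deterministic games]\label{thm:det}
\leavevmode
\begin{enumerate}
\item[(a)] For deterministic games and any $\bc$, there are $\poly(n,T)$-time learners, sharing no code or randomness, with $\rho(\bc)$-assistance regret $O(nT^{2/3}\log T)$. There is also a planner with ratio $\rho(\bc)-\varepsilon$ that runs in time $\poly(n,\log(1/\varepsilon))$.
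\item[(b)] For every fixed $L$ and $\bc$, every $\alpha>\rho(\bc)$ is intractable for deterministic games. This holds even if transitions do not depend on $\theta$ and returns lie in $\{0,1\}$.
\end{enumerate}
\end{theorem}

The formula gives the exact value of cheap talk to efficient agents. For $c\ge2$, let $\zeta_c$ be the positive solution of $\zeta=1-e^{-c\zeta}$. For example, $\zeta_2\approx0.7968$ and $\zeta_4\approx0.9802$.

\begin{corollary}\label{cor:bits}
As $L\to\infty$, we have $\rho_L\sim2/L$, while $\rho(c,\dots,c)$ decreases to $\zeta_c$ for each $c\ge2$. For fixed $\varepsilon\in(0,1)$, the least total number of bits $\sum_\ell\log_2c_\ell$ for which $\rho(\bc)\ge1-\varepsilon$ is
\[
\log_2\Big\lceil\frac{\ln(1/\varepsilon)}{\rho_{L-1}}\Big\rceil=\log_2L+\log_2\ln(1/\varepsilon)-1+o(1),
\]
and it is optimal to send them all at the first stage.
\end{corollary}

The size $n$ can be exponential in $L$. With one bit per stage, planning does not need the whole tree.

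\begin{theorem}[Unbounded horizon]\label{thm:long}
Fix $c\ge2$ and allow $c$ talk symbols at every stage. For deterministic games of any horizon and $\varepsilon\in(0,1/2)$, there is a planner with ratio $\zeta_c-\varepsilon$. Its running time is $(cM_HM_A)^{O(\log(N/\varepsilon))}$ times a polynomial in the length of the input. No quasi-polynomial-time planner has a constant ratio above $\zeta_c$, unless $\mathsf{NP}$ has bounded-error quasi-polynomial-time algorithms.
\end{theorem}

For fixed action sets, this planner is polynomial in $1/\varepsilon$, the horizon, and the numbers of states and preferences. Our last theorem drops the assumption of determinism.

\begin{theorem}[Stochastic games]\label{thm:sto}
Fix $L\ge2$, $M_H\ge2$ and $\bc=(c,\dots,c)$ with $c\ge1$, and let
\[
\sigma=\frac{c}{c+M_H^{L-1}-1}.
\]
\begin{enumerate}
\item[(a)] There are $\poly(n,T)$-time learners, sharing no code or randomness, with $\sigma$-assistance regret at most $\poly(n)\,T^{2/3}\log T$. There is also a planner with ratio $\sigma-\varepsilon$ that runs in time $\poly(n,\log(1/\varepsilon))$.
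\item[(b)] Every $\alpha>\sigma$ is intractable, even if transitions do not depend on $\theta$ and only one of them is random.
\end{enumerate}
\end{theorem}

\subsection{Central Challenges and Techniques}

\paragraph{Challenge 1: Optimizing over trees of responses (Section~\ref{sec:central}).}
The value $V_\theta$ alternates the human's maxima with the assistant's choices, and its expectation under $\Round(x)$ need not be concave in $x$. We replace it by a concave lower bound that loses exactly the factor in the theorem. In deterministic games, this bound is a survival probability. In stochastic games, it is a linear program whose rounding is controlled by an inequality for the best of $c$ samples.

\paragraph{Challenge 2: Decentralization (Section~\ref{sec:decentral}).}
Concavity lets the human learn a good assistant policy while rarely changing it. She behaves as though the assistant were using that policy, and the assistant catches up from the returns alone.

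\paragraph{Challenge 3: Matching the constants (Appendix~\ref{app:lower}).}
In a product of $L$ hard coverage instances, different branches of the assistant's tree can cover different preferences. We show that they can do no better than the independent branches in \eqref{eq:rho}. For stochastic games, the human commits to a hash of a label before learning how the assistant will be tested. A biased hash gives the exact constant.

\section{Computationally Efficient Centralized Algorithms}\label{sec:central}

Both upper bounds come from the following object.

\begin{definition}[Surrogate]
An \emph{$\alpha$-surrogate} consists of an explicit polytope $X$, concave functions $F_\theta:X\to[0,1]$, and a randomized map $\Round:X\to\Pi(G^{\bc})$, all computable in polynomial time, such that:
\begin{enumerate}
\item[(S1)] $\E\,V_\theta(\Round(x))\ge F_\theta(x)$ for all $x$ and $\theta$;
\item[(S2)] for each $\pi\in\Pi(G)$ there is $x^\pi\in X$ with $F_\theta(x^\pi)\ge\alpha V_\theta(\pi)$ for all $\theta$.
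\end{enumerate}
\end{definition}

\subsection{Deterministic Games: A Concave Survival Probability}

Use $X$ and $\Round$ from Section~\ref{sec:seq}. Fix $\theta$ and consider the histories with $P_\theta(v)=1$. The next state is determined, so we write the children of $v$ as $vab$. For $u,w\ge0$, let
\[
\psi_c(u,w)=u\,\phi(cw/u)\quad\text{if }u>0,\qquad\psi_c(0,w)=0.
\]
Given a set $Z$ of leaves, define $W^Z_z(x)=x_z\one[z\in Z]$ at each leaf $z$, and
\begin{equation}\label{eq:W}
W^Z_v(x)=\psi_{c_\ell}\Big(x_v,\ \sum_{a,b}W^Z_{vab}(x)\Big)\qquad\text{for $v$ of depth $\ell-1$}.
\end{equation}
The ratio $W^Z_v/x_v$ will bound from below the probability that the human can get from $v$ to $Z$. Multiplying this ratio by $x_v$ is what makes the recursion preserve concavity. Finally, set
\[
F_\theta(x)=\int_0^1W_\emptyset^{Z(\tau)}(x)\,d\tau,\qquad Z(\tau)=\{z:R_\theta(z)\ge\tau\}.
\]
The integrand takes at most $n$ values, so $F_\theta$ can be evaluated in polynomial time.

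\begin{proposition}\label{prop:det}
For a deterministic game, $(X,F_\theta,\Round)$ is a $\rho(\bc)$-surrogate.
\end{proposition}

\begin{proof}
\emph{Concavity.} For $u>0$, the function $\psi_c$ is the perspective of the concave function $w\mapsto\phi(cw)$. Since $0\le\psi_c(u,w)\le u$, it is continuous at $u=0$. Hence it is jointly concave on the closed quadrant. It is also nondecreasing in $w$. By induction from the leaves, each $W^Z_v$ is concave and lies in $[0,x_v]$. So $F_\theta$ is concave with values in $[0,1]$.

\emph{(S1).} Let $q_v$ be the probability, over $\Round(x)$, that the human can reach $Z$ when started at a given copy of $v$ in $G^{\bc}$. This does not depend on the copy. We claim that $x_vq_v\ge W^Z_v(x)$. The claim is clear at leaves and when $x_v=0$. Otherwise, let $v$ have depth $\ell-1$. The human's $c_\ell M_H$ moves lead to disjoint sets of decision points, so they succeed independently. Therefore
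\[
1-q_v=\prod_a\Big(1-\sum_b\frac{x_{vab}}{x_v}\,q_{vab}\Big)^{c_\ell}
\le\exp\Big(-\frac{c_\ell}{x_v}\sum_{a,b}W^Z_{vab}(x)\Big),
\]
which proves the claim. As the game is deterministic, $V_\theta(\Round(x))\ge\tau$ exactly when the human can reach $Z(\tau)$ from the root. Integrating over $\tau$ gives (S1).

\emph{(S2).} If $\tau\le V_\theta(\pi)$, there is a path $v_0,\dots,v_L$ from the root to $Z(\tau)$ on which $x^\pi=1$. Keeping only this path in \eqref{eq:W} gives $W^{Z(\tau)}_{v_{\ell-1}}(x^\pi)\ge\gamma_\ell$ by backward induction. Hence $F_\theta(x^\pi)\ge\rho(\bc)V_\theta(\pi)$.
\end{proof}

\subsection{Stochastic Games: Choosing the Best of $c$ Samples}\label{sec:sto}

With random transitions, one good path is no longer enough, because the human must choose a branch that is good on average.

We first simplify the last stage. Once $s_L$ is shown, let the assistant choose a whole response map $f:\cA_H\to\cA_A$, give the human a single dummy action, and replace the last reward by $\max_ar_L(s_L,a,f(a);\theta)$. In $G^{\bc}$, the assistant chooses one such map for each talk symbol. Assistant policies and their values $V_\theta$ are unchanged in both $G$ and $G^{\bc}$. The number of histories grows by a factor of at most $M_A^{M_H}$, which is polynomial for fixed $M_H$.

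Use $X$ and $\Round$ for this modified game, and let
\begin{equation}\label{eq:lp}
\Lambda_\theta(x)=\max\Big\{\sum_{\text{leaves }z}P_\theta(z)R_\theta(z)\,y_z\ :\ 0\le y\le x,\quad\sum_{a,b}y_{vsab}\le y_v\ \text{ for all }(v,s)\Big\}.
\end{equation}
Here $y$ is a joint plan for preference $\theta$ that must fit under the common assistant strategy $x$.

\begin{proposition}\label{prop:sto}
In the setting of Theorem~\ref{thm:sto}, $(X,\sigma\Lambda_\theta,\Round)$ is a $\sigma$-surrogate.
\end{proposition}

The proof, in Appendix~\ref{app:sto}, compares the value of \eqref{eq:lp} below each history with the return that the human can obtain there. The factor in this comparison grows at each move of the human. By the next lemma, it does not grow at moves of the assistant.

\begin{lemma}[Best of $c$]\label{lem:best}
Let $b_1,\dots,b_c$ be independent draws from a distribution $p$ on a finite set. If $0\le y_b\le p_b$ and $Q_b\ge0$ for all $b$, and $\kappa\ge1$, then
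\[
\sum_b\big(\kappa p_b+(c-1)y_b\big)Q_b\le\Big(\kappa+(c-1)\sum_by_b\Big)\,\E\max_{j\le c}Q_{b_j}.
\]
\end{lemma}

\begin{proof}
Both sides are integrals over the level sets of $Q$, so we may take $Q$ to be the indicator of a set $S$. Put $u=\sum_{b\in S}p_b$, $w=\sum_{b\in S}y_b\le u$ and $h=1-(1-u)^c\ge u$. It suffices to show that
\[
\kappa u+(c-1)w\le(\kappa+(c-1)w)\,h.
\]
Since $u\le h$, we may assume $\kappa=1$. Both sides are affine in $w\in[0,u]$, and the inequality holds at $w=0$. At $w=u$ it is equivalent to $(1+(c-1)u)(1-u)^c\le1-u$, which follows from $1+(c-1)u\le(1+u)^{c-1}$.
\end{proof}

\section{Decentralized Learning in Sequential Assistance Games}\label{sec:decentral}

We follow the stable--adaptive scheme of \cite{source}. A \emph{segment} of a sequence of policies is a maximal run of equal policies.

\subsection{The Stable Human Algorithm}

\begin{proposition}\label{prop:stable}
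Suppose there is an $\alpha$-surrogate whose polytope has dimension at most $d$, where $d\ge1$. Then a $\poly(n,T)$-time algorithm chooses $\bar\pi_t\in\Pi(G^{\bc})$, using only $\theta_1,\dots,\theta_{t-1}$ and its own coins, so that
\[
\alpha\max_{\pi\in\Pi(G)}\sum_tV_{\theta_t}(\pi)-\E\sum_tV_{\theta_t}(\bar\pi_t)=O(dT^{2/3}\log T).
\]
The sequence $(\bar\pi_t)$ has at most $1+T^{1/3}$ segments in expectation.
\end{proposition}

The algorithm is lazy exponential weights on $X$ \cite{gvw,ahm}, with a new rounding whenever the point is resampled. Appendix~\ref{app:stable} gives the proof.

\subsection{The Adaptive Assistant Algorithm}

\begin{proposition}\label{prop:track}
There is a $\poly(n,T)$-time assistant with the following guarantee. Fix in advance the preferences and the human's policies, and let $u_t(\pi)$ be the expected return of $\pi\in\Pi(G^{\bc})$ in episode $t$. For every fixed sequence $(\bar\pi_t)$ with $p$ segments,
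\[
\sum_tu_t(\bar\pi_t)-\E\sum_tR_{\theta_t}(z_t)\le\big(p(n+\ln T)+2\big)T^{1/3}+\tfrac12nT^{2/3}.
\]
\end{proposition}

The assistant runs bandit Fixed-Share \cite{hw,acfs} over all its policies, with the weights maintained by dynamic programming on the tree as in \cite{fllk}. Appendix~\ref{app:track} gives the proof.

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorems~\ref{thm:det}(a) and~\ref{thm:sto}(a)]
Take the surrogate of Proposition~\ref{prop:det}, with $d=n$, or of Proposition~\ref{prop:sto}, with $d=nM_A^{M_H}$.

To plan, maximize the concave function $\E_{\theta\sim\mu}F_\theta$ over $X$, round the result, and let the human best respond. By (S1) and (S2), the expected return is at least $\alpha\,\OPT_\mu(G)$ minus the optimization error. A nonzero optimum is at least $2^{-\poly(n)}$, so Theorem~\ref{thm:convex} makes this error at most $\varepsilon\,\OPT_\mu(G)$ in the stated time.

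To learn, the human computes $\bar\pi_t$ by Proposition~\ref{prop:stable} and plays a best response to it, defined at all histories. The assistant runs the algorithm of Proposition~\ref{prop:track}. Conditional on the human's coins, her policies are fixed in advance and $u_t(\bar\pi_t)=V_{\theta_t}(\bar\pi_t)$. Apply Proposition~\ref{prop:track}, average over her coins, and add the bound of Proposition~\ref{prop:stable}. The regret is $O((d+n)T^{2/3}\log T)$.
\end{proof}

By Jensen's inequality, any other assistant with tracking regret $\poly(n)\,\tilde O(\sqrt{pT})$ gives the same power of $T$.

\section{Discussion}

The thresholds separate two kinds of uncertainty. When the human already knows everything that the assistant does not, a small channel compensates for almost all of the computational difficulty. When she must signal before the world has revealed itself, a constant ratio requires $c=\Omega(M_H^{L-1})$, which is comparable to repeating all her earlier actions. The second phenomenon also settles the approximability of one-stage games in which the assistant has private information, another extension raised in \cite{source}. There the planning threshold is exactly $1/M_H$ (Remark~\ref{rem:two}).

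\paragraph{Limitations and Extensions.}
Apart from Theorem~\ref{thm:long}, our bounds depend on the size of the game tree and can be exponential in $L$. We do not claim that the rate $T^{2/3}$ is optimal. The hard stochastic instances have inverse-polynomial optimal value, so Theorem~\ref{thm:sto}(b) does not address constant additive error. We leave open whether $\zeta_c$ can be approached in polynomial time when both the horizon and the action sets are unbounded.

\appendix

\section{Lower Bounds on Assistance Regret}\label{app:lower}

We first reduce intractability to a gap between two optimal values. This is the usual online-to-offline argument, also used in \cite{source}.

\begin{lemma}\label{lem:gap}
Let $\alpha'<\alpha$ be constants. Suppose that, given $(G,\mu)$ and a number $y\ge1/\poly(n)$, it is NP-hard to distinguish $\OPT_\mu(G)\ge y$ from $\OPT_\mu(G^{\bc})\le\alpha'y$. Then $\alpha$ is intractable.
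\end{lemma}

\begin{proof}
Run the learners on $T$ independent draws from $\mu$. In the first case, their expected average return is at least $\alpha y-\poly(n)T^{-\kappa}$. This exceeds $(\alpha+\alpha')y/2$ for some $T=\poly(n)$. In the second case it is at most $\alpha'y$. Indeed, given the past and their coins, the learners play a policy pair of $G^{\bc}$ against a fresh draw from $\mu$.

By Hoeffding's inequality, polynomially many independent runs distinguish the two cases with bounded error. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{RP}=\mathsf{NP}$. For a planner, let a run consist of planning and then simulating one episode.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}(b)}\label{app:dethard}

Take a coverage instance $(U,\mathcal F,k)$ from Theorem~\ref{thm:cover}, with a small constant $\delta$. The preference $\theta=(e_1,\dots,e_L)$ is uniform on $U^L$. Let $\cA_H=[k]$ and $\cA_A=\mathcal F$. The state records the assistant's past actions. The only reward comes at the last stage. It equals $1$ if $e_\ell\in b_\ell$ for every $\ell$, and $0$ otherwise. For fixed $L$, this game has polynomial size.

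\paragraph{Completeness.}
Suppose $S_1,\dots,S_k$ cover $U$. The assistant always answers action $i$ with $S_i$, and at stage $\ell$ the human names a set containing $e_\ell$. So $\OPT_\mu(G)=1$.

\paragraph{Soundness.}
Suppose that, for every $j$, any $j$ sets cover at most a $\phi(j/k)+\delta$ fraction of $U$. Define
\[
\beta_{L+1}=1,\qquad\beta_\ell=\phi(c_\ell\beta_{\ell+1})+\delta.
\]
Fix $\pi\in\Pi(G^{\bc})$ and a history of $G^{\bc}$ of depth $\ell-1$. Call $(e_\ell,\dots,e_L)$ \emph{winnable} from this history if the human can continue against $\pi$ so that $e_m\in b_m$ for all $m\ge\ell$. We claim that at most a $\beta_\ell$ fraction of these tuples are winnable. The case $\ell=L+1$ is trivial.

The human has $c_\ell k$ moves. Move $i$ draws a response $S_i$ and leads to a history with a winnable set $C_i\subseteq U^{L-\ell}$. By induction, $C_i$ has density at most $\beta_{\ell+1}$. The current winnable set is $\bigcup_iS_i\times C_i$.

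For a uniformly random tail $e'\in U^{L-\ell}$, let $J(e')$ be the number of $i$ with $e'\in C_i$. Then $\E J\le c_\ell k\beta_{\ell+1}$. Given $e'$, the winnable values of $e_\ell$ form a union of $J(e')$ members of $\mathcal F$. By Jensen's inequality, the winnable fraction is at most
\[
\E\,\phi(J/k)+\delta\le\phi(c_\ell\beta_{\ell+1})+\delta=\beta_\ell.
\]
Thus $\OPT_\mu(G^{\bc})\le\beta_1$. Since $\beta_1\to\rho(\bc)$ as $\delta\to0$, Lemma~\ref{lem:gap} applies to every $\alpha>\rho(\bc)$.\qed

\subsection{Proof of Theorem~\ref{thm:sto}(b)}

Let $K=M_H^{L-1}$. For a rational $\eta\in(0,1/K]$, define a distribution $\nu$ on $[K]$ by $\nu_1=1-(K-1)\eta$ and $\nu_m=\eta$ for $m\ge2$. Put
\[
h_m=1-(1-\nu_m)^c\ge\eta,\qquad\Gamma=\sum_{m=1}^K\frac{\nu_m}{h_m}.
\]
As $\eta\to0$, we have $\Gamma\to1+(K-1)/c=1/\sigma$. Given $\alpha>\sigma$, fix $\eta$ so that $1/\Gamma<\alpha$.

\paragraph{The game.}
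Take a label cover instance from Theorem~\ref{thm:lc}, with $\delta$ to be chosen below. The preference is $\theta=(u,g)$. Here $u$ is uniform on $U$, and independently $g:\Sigma\to[K]$ has independent values with law $\nu$. There are $|U|K^{|\Sigma|}$ preferences, which is polynomially many.

Let $\cA_H=[M_H]$ and $\cA_A=\Sigma'$. The human's first $L-1$ actions spell a number $m\in[K]$, which the state records. The assistant's first $L-1$ actions have no effect. At the start of stage $L$, a uniformly random vertex $w\in U'$ is added to the state. The only reward is
\[
\frac{\eta}{h_m}\cdot\one\big[a_L=1,\ \ uw\in E,\ \ g(p_{uw}(b_L))=m\big]\in[0,1].
\]
Let $\lambda=\eta\Delta/|U'|$, where $\Delta$ is the degree of the vertices in $U$.

\paragraph{Completeness.}
Suppose a labeling $\chi$ satisfies every edge. The human spells $m=g(\chi(u))$ and then plays $1$. The assistant answers $\chi(w)$. The reward is earned whenever $uw\in E$, and $m$ has law $\nu$. So $\OPT_\mu(G)\ge\lambda\Gamma$.

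\paragraph{Soundness.}
Suppose no labeling satisfies more than a $\delta$ fraction of the edges. Fix $\pi\in\Pi(G^{\bc})$. Let $I$ be the set of sequences of human moves, including talk, in the first $L-1$ stages. Thus $|I|=(cM_H)^{L-1}$.

Each $i\in I$ determines a number $m(i)$. For each $w$, it also determines the set $B_{i,w}\subseteq\Sigma'$ of responses of $\pi$ to the last-stage moves $(1,j)$, $j\in[c]$. This set has between $1$ and $c$ elements. For $uw\in E$, let $D_{i,u,w}=p_{uw}(B_{i,w})$. Writing $w\sim u$ for a uniformly random neighbor of $u$, we have
\[
V_{(u,g)}(\pi)=\lambda\max_{i\in I}\frac{Y_{i,u}(g)}{h_{m(i)}},\qquad\text{where}\quad
Y_{i,u}(g)=\Pr_{w\sim u}\big[m(i)\in g(D_{i,u,w})\big].
\]
Since $|D_{i,u,w}|\le c$, we have $\E_gY_{i,u}\le h_{m(i)}$. The restrictions of $g$ to disjoint sets are independent. So, with $w$ and $w'$ drawn independently,
\[
\E_u\operatorname{Var}_g(Y_{i,u})\le\xi_i:=\Pr_{u,\ w\sim u,\ w'\sim u}\big[D_{i,u,w}\cap D_{i,u,w'}\ne\emptyset\big].
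\]

To bound $\xi_i$, label each $w$ with a uniformly random element of $B_{i,w}$. Independently, label each $u$ by drawing $w'\sim u$ and a uniformly random $b\in B_{i,w'}$ and taking $p_{uw'}(b)$. In expectation, this labeling satisfies at least a $\xi_i/c^2$ fraction of the edges. Hence $\xi_i\le c^2\delta$, and
\[
\E_{u,g}V_{(u,g)}(\pi)\le\lambda\Big(1+\frac1\eta\,\E_{u,g}\max_i\big|Y_{i,u}-\E_gY_{i,u}\big|\Big)
\le\lambda\Big(1+\frac{c\sqrt{|I|\delta}}{\eta}\Big).
\]
The last step bounds the maximum by the Euclidean norm and applies Jensen's inequality. Choose $\delta$ so that $\alpha'=(1+c\sqrt{|I|\delta}/\eta)/\Gamma$ is less than $\alpha$, and apply Lemma~\ref{lem:gap} with $y=\lambda\Gamma$.\qed

\begin{remark}[Two-sided private information]\label{rem:two}
Take $L=2$ and $c=1$, and delete the assistant's first move and the human's second. What remains is a one-stage game in which the assistant privately observes $w$. So every ratio above $1/M_H$ is intractable for such games, even when the two private signals are independent. Conversely, a planner attains $1/M_H$ in any one-stage game with private information on both sides, by best responding to a uniformly random human. Such a human agrees with the optimal one with probability $1/M_H$, independently of both signals.
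\end{remark}

\section{Missing Proofs}

\subsection{Proof of Proposition~\ref{prop:sto}}\label{app:sto}

The feasible pairs $(x,y)$ in \eqref{eq:lp} form a convex set and the objective is linear. So $\Lambda_\theta$ is concave, and it is clearly nonnegative. For (S2), take $y$ to be the indicator of the histories that agree with both $\pi$ and the human's best response under $\theta$. This is feasible for $x^\pi$ and has value $V_\theta(\pi)$. It remains to prove (S1), which also gives $\sigma\Lambda_\theta\le1$.

In the modified game, the human has $k_\ell=M_H$ actions at each stage $\ell<L$, and $k_L=1$. Put $K_\ell=\prod_{i>\ell}k_i$, so that $K_0=M_H^{L-1}$ and $K_L=1$. Fix $x$, $\theta$ and an optimal $y$. At leaves, let $B_z=y_zR_\theta(z)$ and $Q_z=R_\theta(z)$. At other histories, let
\[
B_v=\sum_sP_\theta(s\mid v)\sum_{a,b}B_{vsab},\qquad
Q_v=\sum_sP_\theta(s\mid v)\max_aQ_{vsa},\qquad
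Q_{vsa}=\E\max_{j\le c}Q_{vsab_j},
\]
where $b_1,\dots,b_c$ are independent draws from the distribution that $\Round(x)$ uses at $(v,s,a)$. Then $B_\emptyset=\Lambda_\theta(x)$.

Consider the following way to play against $\Round(x)$. At $(v,s)$, the human picks $a$ to maximize $Q_{vsa}$. She looks up the responses $b_1,\dots,b_c$ to the moves $(a,1),\dots,(a,c)$, and sends a symbol $j$ that maximizes $Q_{vsab_j}$. The responses at later stages are independent of all those she has used so far. By induction, her expected return is $Q_\emptyset$. Hence $\E\,V_\theta(\Round(x))\ge Q_\emptyset$.

We claim that every history $v$ of depth $\ell$ satisfies
\begin{equation}\label{eq:inv}
cB_v\le\big(K_\ell x_v+(c-1)y_v\big)Q_v.
\end{equation}
At a leaf, this follows from $y_z\le x_z$. If $x_v=0$, then $y$ vanishes below $v$ and $B_v=0$. Otherwise, fix $s$ and let $Y_a=\sum_by_{vsab}$. Use \eqref{eq:inv} at the children of $v$. Then apply Lemma~\ref{lem:best} with $\kappa=K_{\ell+1}$, probabilities $x_{vsab}/x_v$ and weights $y_{vsab}/x_v$. For each $a$, this gives
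\[
c\sum_bB_{vsab}\le\sum_b\big(K_{\ell+1}x_{vsab}+(c-1)y_{vsab}\big)Q_{vsab}
\le\big(K_{\ell+1}x_v+(c-1)Y_a\big)Q_{vsa}.
\]
Sum over the $k_{\ell+1}$ actions $a$ and use $\sum_aY_a\le y_v$ to get
\[
c\sum_{a,b}B_{vsab}\le\big(K_\ell x_v+(c-1)y_v\big)\max_aQ_{vsa}.
\]
Averaging over $s$ proves \eqref{eq:inv}. At the root, $y_\emptyset\le x_\emptyset=1$, so $Q_\emptyset\ge\sigma\Lambda_\theta(x)$.\qed

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Let $g_t=1-F_{\theta_t}$, a convex function with values in $[0,1]$, and let $\eta=T^{-2/3}$. Integrals are taken with respect to the uniform probability measure on $X$. Let $f_t$ be the density proportional to $\exp(-\eta\sum_{i<t}g_i)$, and put $Z_t=\int f_te^{-\eta g_t}$.

Draw $x_1\sim f_1$ and $\bar\pi_1=\Round(x_1)$. After episode $t$, keep both the point and the policy with probability $e^{-\eta g_t(x_t)}$. Otherwise, draw $x_{t+1}\sim f_{t+1}$ and round it afresh. Each step resamples with probability at most $\eta$, which gives the bound on segments.

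If $x_t$ has density $f_t$, then $x_{t+1}$ has density $f_te^{-\eta g_t}+(1-Z_t)f_{t+1}=f_{t+1}$. Resampling decisions do not depend on the rounding coins, so given $x_t$, the policy $\bar\pi_t$ has the law of $\Round(x_t)$. By (S1), $\E V_{\theta_t}(\bar\pi_t)\ge1-\E g_t(x_t)$.

Hoeffding's lemma gives $\ln Z_t\le-\eta\,\E g_t(x_t)+\eta^2/8$. For any $x^*\in X$, the set $(1-1/T)x^*+X/T$ has measure at least $T^{-d}$. On this set, $\sum_tg_t\le\sum_tg_t(x^*)+1$ by convexity. Therefore
\[
\prod_tZ_t=\int e^{-\eta\sum_tg_t}\ge T^{-d}\exp\Big(-\eta\sum_tg_t(x^*)-\eta\Big).
\]
Combining the two bounds yields
\[
\sum_t\E g_t(x_t)\le\sum_tg_t(x^*)+1+\frac{d\ln T}{\eta}+\frac{\eta T}{8}.
\]
Take $x^*=x^\pi$ for the best $\pi$ in hindsight and apply (S2).

The densities $f_t$ are log-concave. By Theorem~\ref{thm:convex}, each draw can be made in polynomial time within total variation distance $T^{-2}$. This, together with arithmetic to polynomially many bits, changes the regret and the expected number of segments by $O(1)$. If needed, halving $\eta$ absorbs the change in the number of segments.\qed

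\subsection{Proof of Proposition~\ref{prop:track}}\label{app:track}

Write $\Pi=\Pi(G^{\bc})$. Each decision point has $M_A$ children, so $\ln|\Pi|\le n$. Write $\pi\sim z$ if the assistant's actions in the leaf $z$ agree with $\pi$. Let $\eta=T^{-1/3}$ and let $q_1$ be uniform on $\Pi$. In episode $t$, the assistant plays a policy drawn from $q_t$. With $m_t(z)=q_t(\{\pi:\pi\sim z\})$, it then sets
\[
\hat g_t(\pi)=\frac{(1-R_{\theta_t}(z_t))\,\one[\pi\sim z_t]}{m_t(z_t)},\qquad
\tilde q_{t+1}\propto q_te^{-\eta\hat g_t},\qquad
q_{t+1}=\Big(1-\frac1T\Big)\tilde q_{t+1}+\frac1{T|\Pi|}.
\]

Given the past, leaf $z$ occurs with probability $e_t(z)m_t(z)$, where $e_t(z)\in[0,1]$ is the product of the transition probabilities and the human's action probabilities along $z$. Hence, conditionally on the past,
\[
\E\hat g_t(\pi)=1-u_t(\pi),\qquad\E\langle q_t,\hat g_t^2\rangle\le\sum_ze_t(z)\le n.
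\]
The inequalities $e^{-w}\le1-w+w^2/2$ for $w\ge0$ and $\ln w\le w-1$ give
\[
\eta\big(\langle q_t,\hat g_t\rangle-\hat g_t(\bar\pi_t)\big)\le\ln\frac{\tilde q_{t+1}(\bar\pi_t)}{q_t(\bar\pi_t)}+\frac{\eta^2}2\langle q_t,\hat g_t^2\rangle.
\]
We have $q_t\ge1/(T|\Pi|)$ and $\tilde q_{t+1}\le q_{t+1}/(1-1/T)$. So the logarithms telescope within each segment, and their total is at most
\[
p\ln(T|\Pi|)-T\ln(1-1/T)\le p(n+\ln T)+2.
\]
Summing over $t$ and taking expectations gives the stated bound.

For the running time, unroll the update. This writes $q_t$ as a mixture of at most $t$ distributions, each proportional to $\prod_{z:\,\pi\sim z}\omega_z$ for some positive leaf weights $\omega_z$. The mean of this product over a uniformly random $\pi$ is computed in one pass from the leaves, by averaging over $b$ at each decision point and multiplying over $(s,a)$ at each history. The same pass gives the conditional probability of each action at each decision point. So the mixture weights, the marginals $m_t$, and samples from $q_t$ are all computable in $\poly(n,T)$ time.\qed

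\subsection{Proof of Corollary~\ref{cor:bits}}

Since $0<\phi(u)<u$ for $u>0$, the sequence $\rho_L=\phi(\rho_{L-1})$ decreases to $0$. Also $1/\phi(u)-1/u\to1/2$ as $u\to0$, so $1/\rho_L\sim L/2$. For $c\ge2$, the map $u\mapsto\phi(cu)$ is increasing and strictly concave, with slope $c>1$ at $0$. It has a unique positive fixed point $\zeta_c$, and its iterates from $1$ decrease to that point.

By concavity, $\phi(Cu)\le C\phi(u)$ for $C\ge1$. Backward induction in \eqref{eq:rho} then gives $\gamma_\ell\le c_\ell\cdots c_L\,\rho_{L-\ell+1}$. With $C=c_1\cdots c_L$, it follows that
\[
\rho(\bc)=\phi(c_1\gamma_2)\le\phi(C\rho_{L-1}),
\]
with equality for $\bc=(C,1,\dots,1)$. The right side is at least $1-\varepsilon$ exactly when $C\ge\ln(1/\varepsilon)/\rho_{L-1}$.\qed

\subsection{Proof of Theorem~\ref{thm:long}}

The human first uses her symbols to make the branching process grow, and then uses them to spell out $\theta$. Let $D_2=\lceil\log_cN\rceil$, $f(u)=\phi(cu)$ and $\zeta=\zeta_c$. From $\phi(u)\ge u/(1+u)$ we get $\rho_{D_2}\ge1/(D_2+1)$.

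Put $\kappa=f(\zeta/2)/(\zeta/2)$, which lies in $(1,2)$. Concavity gives
\[
f(u)\ge\kappa u\ \text{ on }[0,\zeta/2],\qquad\zeta-f(u)\le(2-\kappa)(\zeta-u)\ \text{ on }[\zeta/2,\zeta],
\]
and $f(u)\ge\zeta$ for $u\ge\zeta$. So for some $D_1=O(\log(D_2+1)+\log(1/\varepsilon))$, the $D_1$-th iterate of $f$ at $\rho_{D_2}$ is at least $\zeta-\varepsilon/2$. Let $D=D_1+D_2=O(\log(N/\varepsilon))$.

If $L\le D$, apply Theorem~\ref{thm:det}(a) directly, using $\rho(c,\dots,c)\ge\zeta$. Otherwise, form a game $G'$ by stopping after stage $D$. Add to its last reward the best total reward obtainable in the remaining stages when both agents know $\theta$. Dynamic programming over states computes these values in polynomial time, and $\OPT_\mu(G')\ge\OPT_\mu(G)$.

Apply Theorem~\ref{thm:det}(a) to $G'$, with $c$ symbols in each of the first $D_1$ stages and one symbol in each of the last $D_2$. By the choice of $D_1$, this gives ratio $\zeta-\varepsilon$. To execute the resulting pair in $G^{(c,\dots,c)}$, the human spells $\theta$ with the talk symbols of stages $D_1+1,\dots,D$. The assistant ignores these symbols until stage $D$ is over. Both agents then follow the optimal continuation for $\theta$, so their return equals the return in $G'$. In either case the tree has at most $N(D+1)(cM_HM_A)^D$ histories, which gives the running time.

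For the lower bound, let $\alpha>\zeta_c$ and fix $L$ with $\rho(c,\dots,c)<\alpha$. As in Lemma~\ref{lem:gap}, a quasi-polynomial-time planner with ratio $\alpha$ would solve the NP-hard problem of Appendix~\ref{app:dethard} in bounded-error quasi-polynomial time.\qed

\section{Results from Previous Work}

\begin{theorem}[{\cite[Proposition 3.2]{efs}, extending \cite{feige}}]\label{thm:cover}
Fix $\delta\in(0,1/e)$. Given a finite set $U$, a family $\mathcal F$ of subsets of $U$, and an integer $k$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some $k$ members of $\mathcal F$ cover $U$;
\item for every $j\ge0$, any $j$ members of $\mathcal F$ cover at most a $1-e^{-j/k}+\delta$ fraction of $U$.
\end{enumerate}
\end{theorem}

The cited statement covers $j\le Mk$ for any fixed $M>1$. We take $M=\ln(1/\delta)$, beyond which the bound exceeds $1$.

\begin{theorem}[Label cover \cite{almss,raz}; for regularity see \cite{feige}]\label{thm:lc}
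For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a bipartite graph $(U,U',E)$, in which all vertices of $U$ have the same degree, together with maps $p_{uw}:\Sigma'\to\Sigma$ for $uw\in E$. A labeling $\chi$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $U'$. It satisfies the edge $uw$ if $p_{uw}(\chi(w))=\chi(u)$. The task is to distinguish the case where some labeling satisfies every edge from the case where none satisfies more than a $\delta$ fraction.
\end{theorem}

\begin{theorem}[Concave maximization \cite{gls} and log-concave sampling \cite{lv}]\label{thm:convex}
Let $X$ be an explicitly given rational polytope, and let $F:X\to[0,B]$ be a continuous concave function that can be evaluated in polynomial time. In time polynomial in the description of $X$, in $B$ and in $\log(1/\varepsilon)$, one can maximize $F$ to additive error $\varepsilon$. Within the same time bound, one can sample from a distribution within total variation distance $\varepsilon$ of the density on $X$ proportional to $e^F$.
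\end{theorem}

\end{document}
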